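\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\tU}{\widetilde{\mathcal U}}
\newcommand{\HS}{\mathcal L_2^0}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\fw}{\mathfrak w}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of Finite-Dimensional Feedback Stabilization\\ for Nonautonomous Stochastic Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
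Azmi, von der Heydt, and Rodrigues showed that a sufficiently coercive oblique-projection feedback stabilizes stochastic parabolic equations with globally Lipschitz coefficients at any prescribed exponential rate. Stability holds in mean square, up to a residual caused by the noise, and almost surely if the diffusion coefficient vanishes at the origin. We give a short proof of their theorem. Stopping the exponentially weighted energy at a given level yields one inequality, and the two assertions are two limits of it. Their hypothesis that the solution never vanishes is not needed. For the Dirichlet and Neumann Laplacians we also prove the required coercivity directly, with explicit constants, whenever each actuator fills a fixed fraction of one cell of a fine convex partition. Only the standard existence theorem and It\^o formula for variational solutions are quoted from the theory of stochastic partial differential equations.
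\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the controlled stochastic parabolic equation
\begin{equation}\label{eq:model}
\mathrm dX+\bigl(-\nu\Delta X+aX+b\cdot\nabla X+f(X)\bigr)\dd t
=\bigl(\xi+z(X)\bigr)\dd W+\sum_{i=1}^N[KX]_i\,\one_{\cO_i}\dd t
\end{equation}
on a bounded convex domain $\cO\subset\R^d$, with initial state $X_0$ and homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$, the coefficients $a,b,\xi$ are bounded functions of $(t,x)$, and $f,z$ are globally Lipschitz with $f(0)=0$. The noise $W$ is a $Q$-Wiener process whose pointwise variance is bounded on $\cO$. The linear feedback $K$ acts through the indicator functions of $N$ disjoint sets $\cO_i\subset\cO$.

The main result of Azmi, von der Heydt, and Rodrigues \cite[Thm.~10]{AHR} applies to an abstract form of \eqref{eq:model}, under a coercivity assumption on a family of oblique-projection feedbacks. It states that for every $\mu>0$, sufficiently many actuators and a sufficiently large gain give
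\begin{equation}\label{eq:intro-ms}
\E\|X_t\|_{L^2(\cO)}^2\le e^{-2\mu t}\,\E\|X_0\|_{L^2(\cO)}^2+\frac{\fw_0}{2\mu},\qquad t\ge0,
\end{equation}
where $\fw_0$ is the constant term in the growth bound for the diffusion coefficient. If $\fw_0=0$ and the solution never vanishes, they also give
\begin{equation}\label{eq:intro-as}
\limsup_{t\to\infty}\frac1t\log\|X_t\|_{L^2(\cO)}^2\le-2\mu\qquad\PP\text{-a.s.}
\end{equation}

We obtain both statements from one estimate. Let $Y_t=e^{2\mu t}\|X_t\|_{L^2(\cO)}^2$, and let $\tau_R$ be the first time at which $Y_t\ge R$. Completing a square in the energy identity gives
\[
\E\,Y_{t\wedge\tau_R}\le \E\,Y_0+\frac{\fw_0}{2\mu}\,(e^{2\mu t}-1).
\]
Letting $R\to\infty$ yields \eqref{eq:intro-ms}. If $\fw_0=0$, letting $t\to\infty$ yields $\PP(\tau_R<\infty)\le \E\,Y_0/R$. Thus $Y$ is almost surely bounded, which is stronger than \eqref{eq:intro-as}. Theorem~\ref{thm:main} contains the precise formulation.

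\paragraph{Related work.}
The only earlier proof of this theorem known to us is the one in \cite{AHR}. It treats the two assertions separately. For \eqref{eq:intro-ms}, the stochastic integral in the energy identity is shown to be a true martingale, by a domination argument that needs $\E\sup_{t\le T}\|X_t\|^2<\infty$. For \eqref{eq:intro-as}, an It\^o formula for general functionals is localized and applied to $\log\|X_t\|^2$, and the strong law of large numbers for martingales is invoked. The logarithm is the reason for the nonvanishing hypothesis.

Two other routes to almost sure decay are standard. One passes from mean-square decay to bounds for the expected supremum over successive time intervals, and then uses the Borel--Cantelli lemma \cite{Hau,Ich}. It is followed in \cite{HLP} for a spectral feedback acting on the stochastic heat equation. The other uses the convergence theorem for nonnegative semimartingales \cite{Mao}. Our argument needs only the more elementary stopping device behind Ville's maximal inequality \cite{Vil}. This device is a classical part of the stochastic Lyapunov method \cite{Kus,Kha}, which was carried over to evolution equations by Chow \cite{Cho}, and we claim no novelty for it.

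The feedback comes from the deterministic theory \cite{KR,Rod,KRW}. Its coercivity is justified in \cite[Sect.~3.3]{AHR} by results of \cite{KRW,AKR}, together with subdivisions of boxes and simplices. We replace these by a Poincar\'e inequality on each cell. This follows an idea of Azouani and Titi \cite{AT}, whose actuators fill whole cells; averages over small subsets of cells appear in \cite{SF}. The observation that the oblique-projection feedback dissipates at least as much as the orthogonal one is in \cite[Sect.~1]{KRW}. For rectangular configurations, a gain bound independent of the number of actuators already appears in \cite{AKR}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \cite[Thm.~10]{AHR} with the same rate and residual, and without the nonvanishing hypothesis. The proof uses no logarithmic It\^o formula, no moment bound for a supremum, no martingale limit theorem, and no Borel--Cantelli argument. As in \cite{AHR}, almost sure decay is proved for $\fw_0=0$. Remark~\ref{rem:w0} clarifies the meaning of this condition.
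\item For \eqref{eq:model} we prove the coercivity assumption from first principles, so that no deterministic stabilization result is quoted. The argument covers every bounded convex domain and gives explicit thresholds for the cell size and the gain.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:framework} contains the assumptions and the standard facts on variational solutions. Section~\ref{sec:feedback} defines the feedback, proves the stabilization theorem, and verifies the coercivity assumption for \eqref{eq:model}.

\section{Framework and Well-Posedness}\label{sec:framework}

\subsection{Functional setting and noise}

Let $H=L^2(\cO)$, and let $V\subset H$ be a dense subspace which is a separable Hilbert space with $\|v\|_H\le\|v\|_V$. We identify $H$ with its dual, so that $V\subset H\subset V'$. The symbol $\langle\cdot,\cdot\rangle$ denotes both the duality between $V'$ and $V$ and the scalar product of $H$.

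The filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfies the usual conditions. It carries an $H$-valued $Q$-Wiener process $W$, where $Q$ is nonnegative, self-adjoint, and of trace class. We write $\HS$ for the space of Hilbert--Schmidt operators from $U_0=Q^{1/2}H$ to $H$.

\subsection{Abstract equation and standing assumptions}

For $u\in\R^N$ put $U^\diamond u=\sum_iu_i\one_{\cO_i}$. Given $K\in\mathcal L(H,\R^N)$, the closed-loop equation is
\begin{equation}\label{eq:spde}
X_t=X_0+\int_0^t\bA(s,X_s)\dd s+\int_0^t\bB(s,X_s)\dd W_s\qquad\text{in }V',
\end{equation}
where
\begin{equation}\label{eq:AB}
\bA(t,v)=-(A-U^\diamond K)v-A_{\rm rc}(t)v-F(t,v),\qquad \bB(t,v)=Z(t,v)+\Xi(t).
\end{equation}
The following hypotheses are those of \cite[Assumption~1]{AHR}, except that $A$ need not be symmetric.

\begin{assumption}\label{ass:standing}
The terms in \eqref{eq:AB} are jointly measurable in $(t,v)$. There are constants $\alpha_A>0$ and $C_{\rm rc},L_F,L_Z,\Xi_\infty\ge0$ such that the following hold for a.e.\ $t\ge0$ and all $u,v$.
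\begin{enumerate}[label=(A\arabic*)]
\item $A\in\mathcal L(V,V')$ and $\langle Av,v\rangle\ge\alpha_A\|v\|_V^2$.
\item $A_{\rm rc}(t)$ has norm at most $C_{\rm rc}$ in $\mathcal L(V,H)+\mathcal L(H,V')$. This norm is the infimum of $\|A_1\|_{\mathcal L(V,H)}+\|A_2\|_{\mathcal L(H,V')}$ over all decompositions $A_{\rm rc}(t)=A_1+A_2$.
\item $F(t,\cdot)\colon V\to H$ satisfies $F(t,0)=0$ and $\|F(t,u)-F(t,v)\|_H\le L_F\|u-v\|_H$.
\item $Z(t,\cdot)\colon H\to\HS$ is $L_Z$-Lipschitz, and $\|Z(t,v)\|_{\HS}^2\le L_Z^2(1+\|v\|_H^2)$.
\item $\|\Xi(t)\|_{\HS}\le\Xi_\infty$.
\end{enumerate}
\end{assumption}

We set $A_{\rm rc},F,Z,\Xi$ equal to zero at the exceptional times, so that the bounds hold for all $t$. With $C_0=C_{\rm rc}+L_F$, conditions (A2) and (A3) give
\begin{equation}\label{eq:lower}
\bigl|\langle A_{\rm rc}(t)(u-v)+F(t,u)-F(t,v),u-v\rangle\bigr|\le C_0\|u-v\|_V\|u-v\|_H .
\end{equation}
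Put $\fw_1=2L_Z^2$, and let $\fw_0\ge0$ be any constant such that
\begin{equation}\label{eq:noise}
\|\bB(t,v)\|_{\HS}^2\le\fw_1\|v\|_H^2+\fw_0\qquad\text{for a.e.\ }t\text{ and all }v\in H.
\end{equation}
By (A4) and (A5), the value $\fw_0=2L_Z^2+2\Xi_\infty^2$ used in \cite{AHR} is always admissible. The value $\fw_0=0$ is admissible exactly when $\bB(t,0)=0$ for a.e.\ $t$. In that case we call the noise \emph{purely multiplicative}.

\begin{remark}[The model equation]\label{rem:model}
For \eqref{eq:model} we assume that $a,b,\xi$ are essentially bounded, that $f\colon H\to H$ and $z\colon\R\to\R$ are Lipschitz with $f(0)=0$, and that $q=\sum_kq_ke_k^2\in L^\infty(\cO)$, where $(e_k)$ is an orthonormal basis with $Qe_k=q_ke_k$. Take $V=H_0^1(\cO)$ or $V=H^1(\cO)$, and
\begin{equation}\label{eq:modelA}
A=-\nu\Delta+I,\qquad \|v\|_V^2=\langle Av,v\rangle=\nu\|\nabla v\|_H^2+\|v\|_H^2.
\end{equation}
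Then (A1)--(A3) hold with $F=f$, $A_{\rm rc}v=(a-1)v+b\cdot\nabla v$, and $C_{\rm rc}=\|a-1\|_\infty+\nu^{-1/2}\|b\|_\infty$. Let $Z(t,v)$ and $\Xi(t)$ be multiplication by $z(v)$ and by $\xi(t,\cdot)$. Multiplication by $\varphi\in H$ has squared $\HS$-norm $\int_\cO\varphi^2q\le\|q\|_\infty\|\varphi\|_H^2$, which gives (A4) and (A5). The noise is purely multiplicative if $\xi=0$ and $z(0)=0$.
\end{remark}

\subsection{Well-posedness and It\^o formula}

We quote the following special case of the variational theory; see \cite{KrRo} and \cite[Thms.~4.2.4 and 4.2.5]{LR}.

\begin{proposition}\label{prop:wp}
Let $\bA\colon[0,\infty)\times V\to V'$ and $\bB\colon[0,\infty)\times V\to\HS$ be measurable. Suppose that there are $c,\alpha>0$ such that, for all $t\ge0$ and $u,v\in V$, the map $\bA(t,\cdot)$ is continuous, $\|\bA(t,u)\|_{V'}\le c(1+\|u\|_V)$, and
\begin{align}
2\langle\bA(t,u)-\bA(t,v),u-v\rangle+\|\bB(t,u)-\bB(t,v)\|_{\HS}^2&\le c\|u-v\|_H^2,\label{eq:mono}\\
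2\langle\bA(t,u),u\rangle+\|\bB(t,u)\|_{\HS}^2&\le c(1+\|u\|_H^2)-\alpha\|u\|_V^2.\label{eq:coer}
\end{align}
Then for every $X_0\in L^2(\Omega,\mathcal F_0,\PP;H)$, equation \eqref{eq:spde} has a unique adapted solution with continuous paths in $H$ that lies in $L^2(\Omega\times(0,T);V)$ for all $T>0$. It satisfies
\begin{equation}\label{eq:ito}
\mathrm d\|X_t\|_H^2=\bigl(2\langle\bA(t,X_t),X_t\rangle+\|\bB(t,X_t)\|_{\HS}^2\bigr)\dd t+2\langle X_t,\bB(t,X_t)\dd W_t\rangle .
\end{equation}
\end{proposition}

The proposition applies to \eqref{eq:AB} under Assumption~\ref{ass:standing}. Indeed, $\bA(t,\cdot)\colon V\to V'$ is Lipschitz uniformly in $t$ and vanishes at $0$. By (A1), \eqref{eq:lower}, and Young's inequality,
\[
2\langle\bA(t,u)-\bA(t,v),u-v\rangle\le-\alpha_A\|u-v\|_V^2+\bigl(C_0^2/\alpha_A+2\|U^\diamond K\|_{\mathcal L(H)}\bigr)\|u-v\|_H^2 .
\]
Together with (A4) and (A5), this gives \eqref{eq:mono} and, on taking $v=0$, also \eqref{eq:coer}.

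\section{Feedback Stabilization by Oblique Projections}\label{sec:feedback}

\subsection{Construction of the feedback}

For each integer $L\ge1$, let $\cO_1,\dots,\cO_N\subset\cO$ be disjoint sets of positive measure. The sets and their number depend on $L$. Let $U_L^\diamond$ be the corresponding input operator and $\cU_L=\operatorname{span}\{\one_{\cO_i}\}$ its range. Let $\tU_L\subset H$ be an $N$-dimensional subspace with
\begin{equation}\label{eq:direct}
H=\cU_L\oplus\tU_L^\perp .
\end{equation}
This means that the matrix of scalar products between bases of $\cU_L$ and $\tU_L$ is invertible, so also $H=\tU_L\oplus\cU_L^\perp$. Write $P_{\mathcal S}^{\mathcal T}$ for the projection onto $\mathcal S$ along $\mathcal T$. The feedback $K_L^{[\lambda]}$ with gain $\lambda\ge0$ is defined by
\begin{equation}\label{eq:K}
U_L^\diamond K_L^{[\lambda]}=-\lambda\,P_{\cU_L}^{\tU_L^\perp}P_{\tU_L}^{\cU_L^\perp}.
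\end{equation}
The second hypothesis of \cite[Thm.~10]{AHR} is the following. We prove it for the model equation in Section~\ref{sec:satisf}.

\begin{assumption}\label{ass:stab}
Given $\varrho>0$, there are an integer $L_*$ and numbers $\lambda_*(L)\ge0$ such that
\begin{equation}\label{eq:stab}
2\langle(A-U_L^\diamond K_L^{[\lambda]})w,w\rangle\ge\|w\|_V^2+\varrho\|w\|_H^2\qquad\text{for all }w\in V
\end{equation}
whenever $L\ge L_*$ and $\lambda\ge\lambda_*(L)$.
\end{assumption}

\subsection{Mean-square and almost sure exponential stability}

\begin{theorem}[Stabilization]\label{thm:main}
Suppose that Assumptions~\ref{ass:standing} and~\ref{ass:stab} hold, and let $\mu>0$. Take $L_*$ and $\lambda_*(L)$ from Assumption~\ref{ass:stab} with
\begin{equation}\label{eq:rho}
\varrho=C_0^2+\fw_1+2\mu .
\end{equation}
For all $L\ge L_*$, $\lambda\ge\lambda_*(L)$, and $X_0\in L^2(\Omega,\mathcal F_0,\PP;H)$, the solution of \eqref{eq:spde} with the feedback \eqref{eq:K} has the following properties.
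\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\fw_0$ satisfying \eqref{eq:noise} and every $t\ge0$,
\[
\E\|X_t\|_H^2\le e^{-2\mu t}\,\E\|X_0\|_H^2+\frac{\fw_0}{2\mu}\,(1-e^{-2\mu t}).
\]
\item If the noise is purely multiplicative, that is, if \eqref{eq:noise} holds with $\fw_0=0$, then
\begin{equation}\label{eq:tail}
\PP\Bigl(\sup_{t\ge0}e^{2\mu t}\|X_t\|_H^2>R\Bigr)\le\frac{\E\|X_0\|_H^2}{R}\qquad\text{for all }R>0.
\end{equation}
In particular, with the convention $\log0=-\infty$,
\[
\limsup_{t\to\infty}\frac1t\log\|X_t\|_H^2\le-2\mu\qquad\PP\text{-a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:stab}, \eqref{eq:lower}, \eqref{eq:noise}, and \eqref{eq:rho}, for a.e.\ $t$ and all $v\in V$,
\begin{align*}
2\mu\|v\|_H^2+2\langle\bA(t,v),v\rangle+\|\bB(t,v)\|_{\HS}^2
&\le-\|v\|_V^2+2C_0\|v\|_V\|v\|_H-C_0^2\|v\|_H^2+\fw_0\\
&=\fw_0-\bigl(\|v\|_V-C_0\|v\|_H\bigr)^2\le\fw_0 .
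\end{align*}
By \eqref{eq:ito} and the product rule, the continuous process $Y_t=e^{2\mu t}\|X_t\|_H^2$ therefore satisfies, almost surely for all $t$,
\[
Y_t\le Y_0+\frac{\fw_0}{2\mu}\,(e^{2\mu t}-1)+M_t,\qquad M_t=2\int_0^te^{2\mu s}\langle X_s,\bB(s,X_s)\dd W_s\rangle .
\]
For $R>0$ let $\tau_R=\inf\{t\ge0:Y_t\ge R\}$, with $\inf\emptyset=\infty$. For $s<t\wedge\tau_R$ we have $\|X_s\|_H^2<R$, so by \eqref{eq:noise} the integrand of $M$ is bounded there by a constant. Hence $\E M_{t\wedge\tau_R}=0$, and
\begin{equation}\label{eq:key}
\E\,Y_{t\wedge\tau_R}\le\E\,Y_0+\frac{\fw_0}{2\mu}\,(e^{2\mu t}-1).
\end{equation}

(i) Let $R\to\infty$. Since $Y$ is continuous, $\tau_R\to\infty$, and Fatou's lemma bounds $\E\,Y_t$ by the right-hand side of \eqref{eq:key}. Multiply by $e^{-2\mu t}$.

(ii) We have $Y\ge0$, and $Y_{t\wedge\tau_R}\ge R$ on $\{\tau_R\le t\}$. So \eqref{eq:key} with $\fw_0=0$ gives $R\,\PP(\tau_R\le t)\le\E\,Y_0$. Letting $t\to\infty$ proves \eqref{eq:tail}. Consequently $S=\sup_{t\ge0}Y_t$ is almost surely finite, and the last assertion follows from $\|X_t\|_H^2\le Se^{-2\mu t}$.
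\end{proof}

\begin{remark}[The condition $\fw_0=0$]\label{rem:w0}
In \cite[Thm.~10(ii)]{AHR}, purely multiplicative noise is described by $\Xi\equiv0$ and $\fw_0=0$, and the proof there uses $\fw_0=0$. The second condition is presented as a consequence of the first, but this requires $Z(t,0)=0$. Under $\Xi\equiv0$ alone the conclusion is false, even for solutions that never vanish.

To see this, take $A$ as in \eqref{eq:modelA}, let $A_{\rm rc}$, $F$, and $\Xi$ vanish, and let $Z(t,v)$ be the inclusion $U_0\subset H$, where $Q$ has rank at least two. Choose $\phi_1,\phi_2\in C_c^\infty(\cO)$ with $\langle Q\phi_i,\phi_j\rangle=\delta_{ij}$, and let $X_0=\phi_1$. For any feedback $K$, the process $y_t=(\langle X_t,\phi_j\rangle)_{j=1,2}$ satisfies
\[
y_t=y_0+\int_0^t\Lambda X_s\dd s+\beta_t,\qquad y_0\ne0,
\]
with $\Lambda\in\mathcal L(H,\R^2)$ and a planar Brownian motion $\beta$. Points are polar for $\beta$. Girsanov's theorem, applied up to the exit times of $X$ from balls of $H$, thus shows that almost surely $y$, and hence $X$, never vanishes. However, $X_t\to0$ would force $\beta_{n+1}-\beta_n\to0$, which has probability zero.
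\end{remark}

\subsection{Satisfiability of Assumption~\ref{ass:stab} in convex domains}\label{sec:satisf}

\begin{proposition}\label{prop:coercive}
Let $V$ and $A$ be as in Remark~\ref{rem:model}, and let $\theta\in(0,1]$. Suppose that $\cO$ is, up to a null set, the disjoint union of open convex cells $D_1,\dots,D_N\subset\cO$ of diameter at most $h_L$, and that $\cO_i\subset D_i$ and $|\cO_i|\ge\theta|D_i|$ for each $i$. Then, for every $\varrho>0$ and every $\tU_L$ satisfying \eqref{eq:direct}, inequality \eqref{eq:stab} holds provided that
\begin{equation}\label{eq:thresholds}
h_L^2\le\frac{\nu\theta}{2^{d+1}\varrho}\qquad\text{and}\qquad\lambda\ge\frac{\varrho}{\theta}.
\end{equation}
In particular, Assumption~\ref{ass:stab} holds if $\theta$ is independent of $L$ and $h_L\to0$.
\end{proposition}

\begin{proof}
Write $\Pi=P_{\tU_L}^{\cU_L^\perp}$ and $P=P_{\cU_L}^{\tU_L^\perp}$. For $u,v\in H$ we have $\langle Pu,v\rangle=\langle Pu,\Pi v\rangle=\langle u,\Pi v\rangle$. The left-hand side of \eqref{eq:stab} therefore equals $2\|w\|_V^2+2\lambda\|\Pi w\|_H^2$. In view of \eqref{eq:modelA} and \eqref{eq:thresholds}, it suffices to prove
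\begin{equation}\label{eq:observ}
\theta\|w\|_H^2\le2\|\Pi w\|_H^2+2^{d+1}h_L^2\|\nabla w\|_H^2,\qquad w\in H^1(\cO).
\end{equation}

Fix a cell $D=D_i$. We use Poincar\'e's inequality in the classical form
\begin{equation}\label{eq:poincare}
\int_D\int_D|w(x)-w(y)|^2\dd x\dd y\le2^dh_L^2\,|D|\,\|\nabla w\|_{L^2(D)}^2 .
\end{equation}
To prove it, we may assume by density that $w$ is smooth in $D$. Then
\[
|w(x)-w(y)|^2\le h_L^2\int_0^1|\nabla w(sx+(1-s)y)|^2\dd s .
\]
Integrate first in $x$ if $s\ge\frac12$, and first in $y$ otherwise. In both cases the substitution $x'=sx+(1-s)y\in D$ costs a factor of at most $2^d$, and the remaining integration gives $|D|$.

Now let $m$ be the mean of $w$ on $\cO_i$. Since $w-\Pi w\perp\one_{\cO_i}$, the function $\Pi w$ has the same mean there, so $|\cO_i|m^2\le\|\Pi w\|_{L^2(D)}^2$. By Jensen's inequality,
\[
|w(x)|^2\le2m^2+2|w(x)-m|^2\le2m^2+\frac2{|\cO_i|}\int_D|w(x)-w(y)|^2\dd y .
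\]
Integrate over $x\in D$, multiply by $|\cO_i|/|D|\ge\theta$, and use \eqref{eq:poincare}. This gives
\[
\theta\|w\|_{L^2(D)}^2\le2\|\Pi w\|_{L^2(D)}^2+2^{d+1}h_L^2\|\nabla w\|_{L^2(D)}^2 .
\]
Summing over the cells proves \eqref{eq:observ}.
\end{proof}

The proposition covers the configurations of \cite[Sect.~3.3]{AHR}, whose cells are boxes or simplices. On an arbitrary bounded convex domain there is an equally simple choice. Fix $\theta\in(0,1)$, and let the $D_i$ be the nonempty intersections of $\cO$ with the open cubes of a grid of side $1/L$. They are convex, and we may take $h_L=\sqrt d/L$. Let $\cO_i$ be $D_i$ shrunk by the factor $\theta^{1/d}$ about one of its points. Condition \eqref{eq:direct} holds for $\tU_L=\cU_L$. It also holds for the subspace of $V$ spanned by nonzero nonnegative functions $\widetilde\phi_i\in C_c^\infty(\cO_i)$, because the matrix $\langle\one_{\cO_i},\widetilde\phi_j\rangle$ is diagonal and invertible.

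\begin{corollary}\label{cor:model}
Let $\cO$ be a bounded convex domain, and let the data of \eqref{eq:model} be as in Remark~\ref{rem:model}. Given $\mu>0$ and $\theta\in(0,1)$, define $\varrho$ by \eqref{eq:rho} and take the actuators just described, whose total measure is $\theta|\cO|$. If
\[
L^2\ge\frac{2^{d+1}d\,\varrho}{\nu\theta}\qquad\text{and}\qquad\lambda\ge\frac\varrho\theta,
\]
then for every $X_0\in L^2(\Omega,\mathcal F_0,\PP;H)$ the solution of \eqref{eq:model} with $K=K_L^{[\lambda]}$ satisfies \eqref{eq:intro-ms}. If moreover $\xi=0$ and $z(0)=0$, it satisfies \eqref{eq:intro-ms} with $\fw_0=0$, as well as \eqref{eq:tail} and \eqref{eq:intro-as}.
\end{corollary}

\begin{proof}
Remark~\ref{rem:model} gives Assumption~\ref{ass:standing}. Proposition~\ref{prop:coercive} gives Assumption~\ref{ass:stab} with the stated thresholds. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
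The weight $\nu$ in the norm \eqref{eq:modelA} follows \cite{KRW,AKR}. Theorem~\ref{thm:main} also allows the unweighted $H^1$-norm used in \cite{AHR}. With that norm, however, rapidly oscillating functions violate \eqref{eq:stab} for the model equation when $\nu<\frac12$. The change of norm affects neither the solution nor the conclusions, which involve only the norm of $H$.
\end{remark}

\section*{Conclusion}

Given the standard theory of variational solutions, both parts of the stabilization theorem of \cite{AHR} follow from the stopped energy bound \eqref{eq:key}. For purely multiplicative noise, this bound also removes the nonvanishing hypothesis and gives the tail estimate \eqref{eq:tail} for the whole trajectory. For the model equation on a bounded convex domain, the coercivity of the feedback follows from the elementary inequality \eqref{eq:observ}.

\end{document}
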